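\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Anchored Langevin Algorithms without Contraction or Continuity:\\ Sharp Orders for the Wasserstein Bias}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
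The anchored Langevin algorithm of G\"urb\"uzbalaban, Nguyen, Zhang and Zhu samples from $\pi\propto e^{-U}$ using values of $U$ and gradients of a reference potential. Their guarantee is a 2-Wasserstein bias of order $\sqrt\eta$ in the stepsize $\eta$, for Lipschitz and globally contractive coefficients. We improve it in two ways. (i) Under the same hypothesis, the bias is of order $\eta$. (ii) Contraction can be replaced by a Poincar\'e inequality and regularity of the reference potential, and then $U$ need only be measurable. The bias is controlled by a mean-square modulus of continuity and always vanishes with $\eta$. It is of order $\eta$ for Lipschitz potentials and of order $\sqrt\eta$ for potentials with jumps, and both orders are sharp. The bounds are uniform in time, cover heavy-tailed targets, and have constants polynomial in the dimension.
\end{abstract}

\section{Introduction}

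Consider the task of sampling from $\pi(x)\propto e^{-U(x)}$ on $\R^d$. The unadjusted Langevin algorithm needs $\nabla U$, and it is slow when $\pi$ has heavy tails. To address both problems, G\"urb\"uzbalaban, Nguyen, Zhang and Zhu \cite{GNZZ} choose a differentiable \emph{anchor} $U_0$, put
\[
a:=e^{U-U_0},\qquad b:=-a\nabla U_0,\qquad \sigma:=\sqrt a,
\]
and discretize the anchored Langevin SDE $dX_t=b(X_t)dt+\sqrt2\sigma(X_t)dW_t$. This gives
\begin{equation}\label{alg}
x_{k+1}=x_k+\eta b(x_k)+\sqrt{2\eta}\,\sigma(x_k)\xi_{k+1},\qquad \xi_k\ \text{i.i.d. }\mathcal N(0,I_d).
\end{equation}
Let $\nu_k$ be the law of $x_k$. Their main theorem \cite[Section 4.1]{GNZZ} states that, under Assumption~\ref{as:contract} below and for small $\eta$,
\begin{equation}\label{old}
\W(\nu_k,\pi)\le\sqrt2e^{-(m-\alpha)k\eta}\,\W(\nu_0,\pi)+\mathrm{const}\cdot\sqrt\eta .
\end{equation}
The assumption asks that $b$ be strongly dissipative and that $\sigma$ have a Lipschitz constant of order $d^{-1/2}$. Yet \eqref{alg} can be run for any measurable $U$. We study how its accuracy depends on the regularity of $U$, and make the following contributions.

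First, under exactly the hypothesis of \eqref{old}, we replace $\sqrt\eta$ by $\eta$ (Theorem~\ref{thm:one}). The number of iterations needed for accuracy $\epsilon$ drops from $\tilde O(\epsilon^{-2})$ to $\tilde O(\epsilon^{-1})$.

Second, we remove both contraction and continuity (Theorem~\ref{thm:main}, our main result). The function $U-U_0$ may be a regular part, which accounts for heavy tails, plus a bounded measurable part. The bias is $O(\eta^\varsigma)$ if the latter is $\varsigma$-H\"older, $O(\sqrt\eta)$ if it has bounded variation along lines, and $o(1)$ with no regularity at all (Corollary~\ref{cor:rates}).

Third, we exhibit a fixed potential with one jump whose bias is at least $\sqrt\eta/120$ (Proposition~\ref{prop:lower}). The order in \eqref{old} is therefore the correct one for discontinuous targets.

Fourth, we obtain order one for $\ell_1$-penalized posteriors without convexity, and for Student-$t$ laws under a condition on the degrees of freedom that does not deteriorate with $d$ (Examples~\ref{ex:l1} and \ref{ex:student}).

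\section{Related Work}

The bound \eqref{old} comes from the mean-square analysis of \cite{LZT,LTVW}, which was applied to heavy-tailed targets in \cite{HFBE}. That method compares trajectories, and with state-dependent noise it gives order $1/2$. Later work on anchoring changes the dynamics. The reflected algorithm of \cite{Tu} is analyzed for Lipschitz coefficients. The underdamped algorithm of \cite{FNZ} improves the complexity, for a strongly convex anchor with $U-U_0$ bounded and Lipschitz. Non-reversible dynamics are studied in continuous time in \cite{Ali}, for locally Lipschitz $U$. Samplers with proximal oracles and rejection steps reach high accuracy on composite targets \cite{LC,Sun}. Our claims concern the unadjusted recursion \eqref{alg}.

For Euler schemes with smooth, uniformly elliptic coefficients, order one up to logarithms is known in Wasserstein distance on finite horizons \cite{AJK}, and in the 1-Wasserstein distance over long times \cite{PP}. With additive noise and a strongly convex potential, order one needs only a Lipschitz gradient \cite{PW}. The classical weak order for $\varsigma$-H\"older coefficients is $\varsigma/2$; see \cite{KM}. For discontinuous diffusion coefficients, weak convergence is studied in \cite{Yan}, and the pathwise error can decay only logarithmically \cite{Log}. We know of no earlier uniform-in-time polynomial rate in this case.

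Our proof adapts several known ideas. The energy estimate is a version of the duality lemma of Pierre and Schmitt \cite{PS}, in the $H^{-1}$ form of \cite{BMM}. As in \cite{AJK}, we work with the Fokker--Planck equation of the interpolated scheme. Mixing is deduced from closeness to the diffusion, in the spirit of \cite{KL}. The order is then doubled by an Aubin--Nitsche duality argument with a Poisson equation; see \cite{MST} for the use of such equations in bias estimates.

\subsection*{Notations}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, $\mu(f):=\int f\,d\mu$, and $\W$ is the 2-Wasserstein distance. Measures are identified with their densities.
\item $\bar a:=\pi(a)$ and $\pi_0:=a\pi/\bar a\propto e^{-U_0}$. The symbols $\|\cdot\|$ and $\ip\cdot\cdot$ always refer to $L^2(\pi_0)$.
\item $C$ denotes a universal constant, and $\xi\sim\mathcal N(0,I_d)$.
\end{itemize}

\section{Anchored Langevin SDE}

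We begin with the hypothesis of \eqref{old}.

\begin{assumption}\label{as:contract}
There are $0<\alpha<m\le L$ such that, for all $x,y$,
\begin{gather*}
(b(x)-b(y))\cdot(x-y)\le-m|x-y|^2,\\
|b(x)-b(y)|\le L|x-y|,\qquad \sqrt d\,|\sigma(x)-\sigma(y)|\le\sqrt\alpha\,|x-y|.
\end{gather*}
\end{assumption}

In the general setting, $\sigma$ is only comparable to a Lipschitz function $s$.

\begin{assumption}\label{as:anchor}
$U$ is Borel and $\pi(a+1/a)<\infty$. There are an $\ell$-Lipschitz function $s:\R^d\to(0,\infty)$, with $\ell\ge0$, and a constant $\kappa$ such that
\[
1\le\theta:=a/s^2\le\kappa .
\]
The gradient $\nabla U_0$ is locally Lipschitz and, for some positive $M\ge\ell^2$,
\[
s^2|\nabla^2U_0|_{\rm op}\le M+\sqrt M\,s|\nabla U_0|\quad\text{a.e.}
\]
\end{assumption}

\begin{assumption}\label{as:poincare}
For some $\lambda\in(4\kappa^3\ell^2,M]$ and all $f\in C_c^\infty(\R^d)$,
\begin{equation}\label{P}
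\lambda\inf_{c\in\R}\|(f-c)/s^2\|^2\le\|\nabla f/s\|^2 .
\end{equation}
Moreover, for all $x,y$,
\begin{equation}\label{upper}
U_0(y)\le U_0(x)+\nabla U_0(x)\cdot(y-x)+\frac{M|y-x|^2}{2s(x)^2}.
\end{equation}
\end{assumption}

\begin{remark}\label{rem:bounded}
If $U-U_0$ is bounded, take $s$ constant and $\ell=0$. Assumptions~\ref{as:anchor} and \ref{as:poincare} then hold as soon as $\nabla U_0$ is Lipschitz and $\pi$ (equivalently $\pi_0$) satisfies a Poincar\'e inequality. No smallness of $U-U_0$ is needed.
\end{remark}

Put
\[
\cL_0:=\Delta-\nabla U_0\cdot\nabla,\qquad \cL_1:=\cL_0-2s^{-1}\nabla s\cdot\nabla .
\]
The SDE has generator $a\cL_0$, and $\cL_1$ is symmetric for the measure $s^{-2}\pi_0$. Both settings lead to the following coercivity property: for all $f\in C_c^\infty$ and all measurable $w:\R^d\to[\kappa^{-1},\kappa^2]$,
\begin{equation}\label{Co}
\ip{w\cL_1f}{\cL_0f}\ge\gamma\|\cL_1f\|^2 .
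\end{equation}

\begin{lemma}\label{lem:coercive}
{\rm(i)} Assumptions~\ref{as:anchor} and \ref{as:poincare} imply \eqref{Co} with $\gamma=\kappa^{-1}\bigl(1-2\ell\sqrt{\kappa^3/\lambda}\bigr)$.

{\rm(ii)} Assumption~\ref{as:contract} implies Assumption~\ref{as:anchor} with $s=\sigma$, $\kappa=1$, $\ell^2=\alpha/d$ and $M=4L$. It also implies \eqref{P} and \eqref{Co} with $\gamma=\frac{m-\alpha}{4L}$ and $\lambda=\gamma(m-\alpha)$.
\end{lemma}

\section{Anchored Langevin Dynamics}

\subsection{Non-asymptotic analysis}

Our first theorem keeps the hypothesis of \eqref{old}.

\begin{theorem}\label{thm:one}
Let Assumption~\ref{as:contract} hold and put $\sC:=C\bigl(\frac{dL}{m-\alpha}\bigr)^C$. If $L\eta\le1/\sC$, then for all $\nu_0$ and $k$,
\[
\W(\nu_k,\pi)\le e^{-(m-\alpha-L^2\eta/2)k\eta}\,\W(\nu_0,\pi)+\sC\sqrt{\bar aL}\;\eta .
\]
\end{theorem}

For the main theorem we measure the roughness of $V:=\log\theta=U-U_0-2\log s$. Let
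\[
\delta_t(x):=\E\bigl|V\bigl(x+\sqrt{2t}\,s(x)\xi\bigr)-V(x)\bigr|^2,
\]
and define
\[
\omega(\eta):=\sup_{t\le9\kappa\eta}\pi_0(\delta_t),\qquad
\Omega(\eta):=\sup_{t\le9\kappa\eta}\ \sup_{0\ne g\in C_c^\infty}\frac{\pi_0(g^2\delta_t)}{\|g\|^2+\|s\nabla g\|^2/M}.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:anchor} and \ref{as:poincare} hold. With $\gamma$ from Lemma~\ref{lem:coercive}(i), put $\Gamma:=d\kappa M/(\gamma\lambda)$ and $\sC:=C\Gamma^C$. Suppose that $M\eta+\omega(\eta)\le1/\sC$ and that $\nu_0=h_0\pi$ with $\|h_0\|<\infty$. Then for all $k$,
\begin{align*}
\W(\nu_k,\pi)&\le\sC\sqrt{\frac{\bar a}M}\left[e^{-\gamma\lambda k\eta/16}\|h_0\|+\sqrt{\bigl(M\eta+\omega(\eta)\bigr)\bigl(M\eta+\Omega(\eta)\bigr)}\right],\\
\mathrm{TV}(\nu_k,\pi)&\le\sC\left[e^{-\gamma\lambda k\eta/16}\|h_0\|+\sqrt{M\eta+\omega(\eta)}\right].
\end{align*}
\end{theorem}

\begin{remark}
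A deterministic start is covered too, because $\|d\nu_1/d\pi\|<\infty$ by \eqref{envelope} below. We have not optimized the exponent $C$. In high dimension and at moderate accuracy, the explicit constants of \cite{GNZZ} may give the smaller bound.
\end{remark}

\subsection{A truncated chain}

Both theorems are deduced from an auxiliary chain, which serves only in the proofs. Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac14]$ and $0$ on $[\frac12,\infty)$. Set
\[
G:=1+\frac{s|\nabla U_0|}{\sqrt M},\qquad
\zeta_t(x,y):=\psi\Bigl(\frac{\sqrt M|y-x|}{s(x)}\Bigr)\,\psi\bigl(64d\kappa MtG(x)\bigr).
\]
From $x$, the \emph{truncated chain} proposes $y$ by \eqref{alg} and keeps it with probability $\zeta_\eta(x,y)$. Otherwise it draws a fresh sample from $\pi$.

\begin{proposition}\label{prop:trunc}
Let Assumption~\ref{as:anchor}, \eqref{P} and \eqref{Co} hold, with $0<\lambda\le M$ and $0<\gamma\le1$. Put $\Gamma:=d\kappa M/(\gamma\lambda)$ and $\sC:=C\Gamma^C$, and let $M\eta+\omega\le1/\sC$. Then the truncated chain has an invariant law $h_*\pi$ with
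\[
\|h_*-1\|\le\sC\sqrt{M\eta+\omega},\qquad
\W(h_*\pi,\pi)\le\sC\sqrt{\bar a/M}\,\sqrt{(M\eta+\omega)(M\eta+\Omega)} .
\]
\end{proposition}

\section{Non-Smooth and Heavy-Tailed Sampling}

The two moduli are estimated as follows.

\begin{lemma}\label{lem:moduli}
Let Assumption~\ref{as:anchor} hold.

{\rm(i)} We have $\omega\le\Omega\le(\log\kappa)^2$, and $\omega(\eta)\to0$ as $\eta\to0$.

{\rm(ii)} Suppose $V=V_1+V_2$, where $|V_1(y)-V_1(x)|\le K\bigl(\sqrt M|y-x|/s(x)\bigr)^\varsigma$ for some $\varsigma\in(0,1]$, and $V_2$ has total variation at most $B$ on every straight line. Then
\[
\Omega(\eta)\le C(d\kappa)^C\bigl[K^2(M\eta)^\varsigma+B^2\sqrt{M\eta}\bigr].
\]
\end{lemma}

For instance, $V_2=\sum_jc_j1_{A_j}$ with convex Borel sets $A_j$ has $B\le2\sum_j|c_j|$. Inserting the lemma in Theorem~\ref{thm:main} gives the next result.

\begin{corollary}\label{cor:rates}
Under Assumptions~\ref{as:anchor} and \ref{as:poincare}, with $\|h_0\|<\infty$, the bias $\limsup_k\W(\nu_k,\pi)$ tends to $0$ with $\eta$. In the setting of Lemma~\ref{lem:moduli}(ii), and for $\eta$ as in Theorem~\ref{thm:main}, it is at most
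\[
C\Gamma^C\sqrt{\bar a/M}\,\bigl[M\eta+K^2(M\eta)^\varsigma+B^2\sqrt{M\eta}\bigr].
\]
So accuracy $\epsilon$ takes $\tilde O(\epsilon^{-1})$ iterations if $\varsigma=1$ and $B=0$, and $\tilde O(\epsilon^{-2})$ if $\varsigma\ge\frac12$ and $B>0$.
\end{corollary}

Order one cannot be improved. For $U=U_0=x^2/2$ on $\R$, the limit law is $\mathcal N(0,(1-\eta/2)^{-1})$, at distance at least $\eta/4$ from $\pi$. The order for jumps cannot be improved either.

\begin{proposition}\label{prop:lower}
Let $d=1$, $U_0(x)=x^2/2$ and $U(x)=x^2/2+(\log36)1_{\{x>0\}}$. For every $\eta\le1/36$ and every $\nu_0$,
\[
\liminf_{k\to\infty}\W(\nu_k,\pi)\ge\sqrt\eta/120 .
\]
\end{proposition}

\begin{example}[$\ell_1$ penalty]\label{ex:l1}
Let $U=F+c\sum_i|x_i|$, where $c>0$ and $\nabla F$ is $L_F$-Lipschitz, and suppose that $\pi$ satisfies a Poincar\'e inequality. As in \cite{GNZZ}, take $U_0=F+c\sum_i(x_i^2+u^2)^{1/2}$. The function $|x_i|-(x_i^2+u^2)^{1/2}$ has Lipschitz constant $1$ for every $u>0$, so shrinking $u$ does not enforce Assumption~\ref{as:contract}. With $u=1/(cd)$, Corollary~\ref{cor:rates} applies with $s=e^{-1/2}$, $\kappa=e$, $M=L_F+c^2d$, $K=\varsigma=1$ and $B=0$. The bias is $O(\eta)$, and $F$ need not be convex.
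\end{example}

\begin{example}[Student-$t$]\label{ex:student}
Let $q(x)=1+x\cdot\Sigma^{-1}x/\nu$ with $\nu>2$, and take
\[
U=\tfrac{d+\nu}2\log q+V,\qquad U_0=\bigl(\tfrac{d+\nu}2-1\bigr)\log q,\qquad s=\sqrt q,
\]
where $0\le V\le\log\kappa$ is measurable. Assumption~\ref{as:anchor} holds with $\ell^2=\lambda_{\max}(\Sigma^{-1})/\nu$ and $M=2(d+\nu)\ell^2$. So does \eqref{upper}, by concavity of the logarithm. A linear change of variables in \eqref{HP} gives \eqref{P} with $\lambda=(\nu+\min\{\nu,d\})\lambda_{\min}(\Sigma^{-1})/\nu$. Hence Theorem~\ref{thm:main} applies whenever
\[
\nu+\min\{\nu,d\}>4\kappa^3\operatorname{cond}(\Sigma),
\]
where $\operatorname{cond}$ is the condition number. For $V=0$ and $\kappa=1$ the bias is $O(\eta)$. By comparison, \cite{GNZZ} obtains $O(\sqrt\eta)$ under $\nu>2+d(\operatorname{cond}(\Sigma)-1)$.
\end{example}

\section{Conclusion}

The anchored Langevin algorithm is first-order accurate under its original hypothesis, and it remains consistent for measurable potentials without contraction. A kink in the potential does not lower the order, while a jump can lower it to exactly one half. We leave open the optimal dependence on the dimension, and we do not claim that the intermediate H\"older orders are sharp.

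\appendix

\section{Technical Background}

Besides standard Sobolev and spectral theory, we use the following results.
\begin{itemize}
\item \textbf{Transport and $H^{-1}$} \cite{Peyre}. For probability measures $\mu$ and $\pi$ on $\R^d$,
\begin{equation}\label{peyre}
\W(\mu,\pi)\le2\sup\{\mu(\varphi)-\pi(\varphi):\ \varphi\text{ bounded and Lipschitz},\ \pi(|\nabla\varphi|^2)\le1\}.
\end{equation}
\item \textbf{Maximal theorem} \cite[Chapter III]{Stein}. Let $p_\tau$ be the density of $\mathcal N(0,2\tau I_d)$. The map $g\mapsto\sup_{\tau>0}p_\tau*|g|$ is bounded on $L^2(dx)$, with a universal constant.
\item \textbf{Hardy--Poincar\'e inequality} \cite{BDGV}. For $\nu>2$ and $\mu(dx)=(1+|x|^2)^{-(d+\nu)/2}dx$,
\begin{equation}\label{HP}
\min\{2\nu,d+\nu\}\,\inf_c\int\frac{(f-c)^2}{1+|x|^2}\,d\mu\le\int|\nabla f|^2d\mu .
\end{equation}
\item \textbf{Ergodicity} \cite{MT}. Suppose a chain satisfies $\E[|x_{k+1}|^2\mid x_k]\le c|x_k|^2+c'$ with $c<1$, and has a transition density locally bounded away from zero. Then it converges in total variation to a unique invariant law, which has a finite second moment.
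\end{itemize}

\section{Technical Proofs}

\subsection*{Conventions}

Adding $\log M$ to $U_0$, multiplying $\eta$ by $M$ and dividing $s^2,\ell^2,\lambda,m,L,\alpha$ by $M$ does not change the iterates. Measuring lengths in units of the original $\sqrt{\bar a/M}$ then only rescales $\W$. So we assume from now on that
\[
M=\bar a=1 .
\]
Then $\pi=\pi_0/a$, $\ell\le1$, $s^2|\nabla^2U_0|_{\rm op}\le G$ and $s|\nabla G|\le2G$.

We write $A\lesssim B$ or $A=O(B)$ for $|A|\le C\Gamma^CB$, where $C$ may also depend on a fixed exponent $n$. Put
\[
\eps:=\sqrt{\eta+\omega},\qquad \eps_1:=\sqrt{\eta+\Omega}.
\]
The stepsize condition lets us take $\eps$ smaller than any given $(C\Gamma^C)^{-1}$. Let $H$ be the space of $g\in H^1_{\rm loc}$ with $\|g\|_H^2:=\|g\|^2+\|s\nabla g\|^2<\infty$, and let
\[
\cD:=\{f\in H^2_{\rm loc}:\ f/s^2\in H,\ \|\cL_1f\|<\infty\}.
\]
We also use
\[
[g]_0:=\|g\|,\qquad [g]_1^2:=\sup_{t\le9\kappa\eta}\pi_0\bigl(g^2(\delta_t+\eta G^2)\bigr).
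\]
By Lemma~\ref{lem:hardy}, $[1]_1\lesssim\eps$ and $[g]_1\lesssim\eps_1\|g\|_H$.

For $0<t\le\eta$, let $q_t(x,\cdot)$ be the density of $Y_t=x+tb(x)+\sqrt2\sigma(x)W_t$. For a pair $(x,y)$, set $z:=y-x$ and
\[
r:=\frac{|z|}{s(x)},\qquad R:=1+\frac r{\sqrt t}+\sqrt t\,G(x),\qquad D:=|V(y)-V(x)|+\sqrt\eta\,G(x).
\]
Note that $r+tG(x)\le\sqrt\eta R$. The cutoff $\zeta_t$ vanishes outside $\cS:=\{r\le\frac12,\ 128d\kappa tG(x)\le1\}$. Define
\[
J^\circ(x,y):=\pi_0(x)q_t(x,y),\qquad \bar J:=1_{\cS}J^\circ,\qquad J:=\zeta_tJ^\circ,\qquad \beta_t(x):=1-\int\zeta_tq_t\,dy .
\]
Double integrals are taken against $dx\,dy$, and $\Phi^\dagger(x,y):=\Phi(y,x)$. Finally, let
\[
T_t[\Phi]h(y):=\frac1{\pi_0(y)}\int h(x)\Phi(x,y)J(x,y)\,dx,\qquad
S_th:=T_t\Bigl[\frac{a(y)}{a(x)}\Bigr]h+\pi(\beta_th).
\]
The operator $S_t$ preserves positivity and $\pi(h)$. One step of the truncated chain maps $h\pi$ to $(Sh)\pi$, where $S:=S_\eta$. The estimates on these objects are collected in Appendix~\ref{sec:support}, which does not rely on the proofs of this appendix.

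\subsection*{Proof of Lemma~\ref{lem:coercive}}

(i) By \eqref{gap}, $\|\cL_0f-\cL_1f\|\le2\ell\lambda^{-1/2}\|\cL_1f\|$. Hence
\[
\ip{w\cL_1f}{\cL_0f}\ge\|\sqrt w\cL_1f\|\bigl(\|\sqrt w\cL_1f\|-2\kappa\ell\lambda^{-1/2}\|\cL_1f\|\bigr)\ge\gamma\|\cL_1f\|^2 .
\]

(ii) Since $\nabla U_0=-b/\sigma^2$, we have $\sigma^2|\nabla^2U_0|_{\rm op}\le L+2\ell\sigma|\nabla U_0|$, and $\ell^2\le L$. This is the required Hessian bound.

As $\alpha<m$, we have $a\cL_0|x|^2\le c'-c|x|^2$ for some $c,c'>0$. Apply $\pi(a\cL_0f)=0$ to $f=\phi(|x|^2)$, with $\phi$ smooth, concave and eventually constant, and let $\phi'\uparrow1$. This gives $\pi(|x|^2)<\infty$, so $\bar a<\infty$. Next, $G-1=|b|/\sigma$ and $|b(x)|\to\infty$ as $|x|\to\infty$, so $1/\sigma$ is at most a multiple of $G$. Lemma~\ref{lem:hardy}(i) now gives $\pi(1/a)=\|\sigma^{-2}\|^2<\infty$.

For $f\in C_c^\infty$, put $I:=\ip{\cL_1f}{\cL_0f}$, $X:=\|\cL_1f\|$, $Z:=\|\nabla f/s\|$ and $\mu:=m-\alpha$. Both $\cL_1$ and $a\cL_0$ are symmetric for $\pi$. Integrating by parts and using $(\Delta f)^2\le d|\nabla^2f|_{\rm HS}^2$,
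\[
I=-\pi\bigl(\nabla f\cdot\nabla(a\cL_0f)\bigr)
=\pi\bigl(a|\nabla^2f|^2_{\rm HS}-2\sigma(\nabla\sigma\cdot\nabla f)\Delta f-\nabla f\cdot(\nabla b)\nabla f\bigr)\ge(m-d\ell^2)Z^2=\mu Z^2 .
\]
Also $|I-X^2|\le2\ell XZ$. Young's inequality therefore gives
\[
\mu Z^2\le X^2+\tfrac\mu2Z^2+\tfrac{2\ell^2}\mu X^2,\qquad I\ge\tfrac12X^2-\tfrac{2\ell^2}\mu I .
\]
Since $2\mu+4\ell^2\le4L$, these imply $\gamma\mu Z^2\le X^2$ and $I\ge\gamma X^2$. The first is \eqref{gap}, which is equivalent to \eqref{P}. The second is \eqref{Co}. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:trunc}}

Let $v\in L^2(\pi_0)$ with $\pi(v)=0$. By Lemma~\ref{lem:hardy}, there is a unique $f_v\in\cD$ with $-\cL_1f_v=v/\theta$ and $\pi(f_v)=0$. Put $N(v):=\|\nabla f_v/s\|$, so that $N(v)\lesssim\|v\|$. Whenever $\varphi/s^2\in H$, we have $\pi(\varphi v)=\ip{\nabla\varphi/s}{\nabla f_v/s}$. In particular $N(v)^2=\pi(f_vv)$. By \eqref{peyre}, every $\pi$-probability density $h\in L^2(\pi_0)$ satisfies
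\begin{equation}\label{WN}
\W(h\pi,\pi)\le2\sqrt\kappa\,N(h-1).
\end{equation}

\emph{Step 1: energy estimate.} Fix such an $h$, and put $\chi:=\|h-1\|$, $h_t:=S_th$ and $\hat h_t:=T_t[1]h$. We claim that
\begin{equation}\label{decomp}
\hat h_t-1=w_t(h_t-1)+e_t,\qquad \kappa^{-1}\le w_t\le\kappa,\qquad \|e_t\|^2\lesssim\eps^2+\eps\chi+\eta\chi^2 .
\end{equation}
Let $h':=T_t[a(y)/a(x)]h$ and $h'':=T_t[s(y)^2/s(x)^2]h$. By \eqref{K1} and \eqref{loss},
\[
\|\hat h_t-h''\|+\|h_t-h'\|\lesssim\sqrt\eta\,(1+\chi).
\]
So it suffices to prove \eqref{decomp} with $(h'',h')$ in place of $(\hat h_t,h_t)$.

As $h\ge0$, we have $h''=\varrho h'$, where $\varrho(y)\in[\kappa^{-1},\kappa]$ is a weighted average of $\theta(x)/\theta(y)$. (Set $\varrho=1$ where $h'=0$.) By Jensen's inequality and \eqref{K1},
\[
\pi_0\bigl(h'(\varrho-1)^2\bigr)\lesssim\iint h(x)|V(y)-V(x)|^2J\lesssim\iint\bigl(D^2+|h(x)-1|D\bigr)J\lesssim\eps^2+\eps\chi .
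\]
Where $h'>1/(1+\kappa)$, take $w_t=\varrho$ and $e_t=\varrho-1$. Elsewhere take $e_t=0$ and $w_t=(1-\varrho h')/(1-h')$, which lies in $[\kappa^{-1},\kappa]$. In both cases $e_t^2\le(1+\kappa)h'(\varrho-1)^2$. This proves \eqref{decomp}.

Write $f_t:=f_{h_t-1}$ and $N_t:=N(h_t-1)$. By Lemma~\ref{lem:step}, $t\mapsto h_t$ is locally Lipschitz from $(0,\eta]$ to $L^2(\pi_0)$. Testing \eqref{FP} with $f_{h_t-h}$ gives $N(h_t-h)^2\lesssim t\|h\|^2$, so $N_t$ is continuous at $0$. Now use \eqref{FP}, \eqref{decomp} and \eqref{Co}, together with $\ip1{\cL_0f_t}=0$ and $h_t-1=-\theta\cL_1f_t$. For a.e.\ $t$,
\begin{align*}
\frac12\frac d{dt}N_t^2&=\ip{\hat h_t-1}{\cL_0f_t}+\mathcal F_t(f_t)+\mathcal R_t(f_t)\\
&\le-\gamma\|\cL_1f_t\|^2+O\bigl(\|e_t\|+\sqrt\eta\|h\|\bigr)\|\cL_1f_t\| .
\end{align*}
Put $\rho:=\gamma\lambda/2\le\frac12$. Young's inequality and \eqref{gap} give
\begin{equation}\label{diffineq}
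\frac d{dt}N_t^2\le-\rho N_t^2-\frac\gamma{2\kappa^2}\|h_t-1\|^2+O(\eps^2+\eps\chi+\eta\chi^2).
\end{equation}

We next transfer the dissipation to the grid. By Lemma~\ref{lem:step}(i), there is $c_0\in(0,\frac12]$ with $1/c_0\lesssim1$ such that $\|S-S_t\|_{\rm op}\le\frac14$ for $(1-c_0)\eta\le t\le\eta$. For these $t$, the identity $Sh-h_t=(S-S_t)(h-1)+S1-S_t1$ gives $\|Sh-1\|\le\|h_t-1\|+\chi/4+O(\eps)$. Thus
\[
\|h_t-1\|^2\ge\tfrac13\|Sh-1\|^2-\tfrac1{16}\chi^2-O(\eps^2).
\]
Let $c_1:=\gamma c_0/(2\kappa^2)$. Multiply \eqref{diffineq} by $e^{\rho t}\in[1,2]$ and integrate. For small $\eps$, its last term contributes at most $\frac{c_1\eta}{16}\chi^2+O(\eta\eps^2)$. Hence
\[
e^{\rho\eta}N(Sh-1)^2+\frac{c_1\eta}3\|Sh-1\|^2\le N(h-1)^2+\frac{c_1\eta}8\|h-1\|^2+O(\eta\eps^2).
\]
Since $\frac13-\frac18e^{\rho\eta}\ge\frac1{12}$, iteration yields, for all $j\ge1$,
\begin{equation}\label{energy}
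N(S^jh-1)^2+\eta\sum_{k=1}^je^{-\rho(j-k)\eta}\|S^kh-1\|^2\lesssim e^{-\rho j\eta}\|h-1\|^2+\eps^2 .
\end{equation}

\emph{Step 2: mixing.} Let $v\ne0$ with $\pi(v)=0$. Write $v=c(h^+-h^-)$, where $h^\pm$ are probability densities and $c=\pi(|v|)/2\le\|s^{-2}\|\,\|v\|\lesssim\|v\|$. Then $c\|h^\pm-1\|\lesssim\|v\|$. Applying \eqref{energy} to $h^\pm$, we find $1\le P\lesssim1$ such that
\begin{equation}\label{signed}
N(S^jv)^2+\eta\sum_{k=1}^je^{-\rho(j-k)\eta}\|S^kv\|^2\le P(e^{-\rho j\eta}+\eps^2)\|v\|^2 .
\end{equation}
Let $j_0$ be the least integer with $e^{-\rho j_0\eta}\le(2P)^{-2}$. Then $e^{\rho j_0\eta}\le8P^2$, so we may assume $\eps^2\le e^{-\rho j_0\eta}$. For $j=j_0$, the weights in \eqref{signed} sum to at least $3/(4\rho)\ge1$. So some $k\in[1,j_0]$, depending on $v$, satisfies
\[
\|S^kv\|^2\le2Pe^{-\rho j_0\eta}\|v\|^2\le e^{-\rho k\eta/2}\|v\|^2 .
\]
Repeating the argument gives times $0=k_0<k_1<\cdots$, with gaps at most $j_0$, such that $\|S^{k_i}v\|\le e^{-\rho k_i\eta/4}\|v\|$. Between these times we apply \eqref{signed} to $S^{k_i}v$, and use that $S$ contracts $L^1(\pi)$. The result is
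\begin{equation}\label{mix}
\|S^kv\|_*\lesssim e^{-\rho k\eta/4}\|v\|\quad(k\ge0),\qquad\text{where }\|v\|_*:=N(v)+\pi(|v|)+\sqrt\eta\,\|v\| .
\end{equation}
With $v=S1-1$, this shows that $S^k1$ converges in $L^2(\pi_0)$ to an invariant probability density $h_*$. Taking $h=h_*$ and $j\to\infty$ in \eqref{energy} gives $\|h_*-1\|\lesssim\eps$.

\emph{Step 3: two cancellations.} Let $g\in H$, and let $A^\dagger=-A$ with $|A|\lesssim RD$ on $\cS$. We claim that
\begin{equation}\label{cancel}
\Bigl|\iint h_*(x)A\,g(y)J\Bigr|+\Bigl|\iint\frac{h_*(x)}{\theta(x)}\bigl(g(y)-g(x)\bigr)J\Bigr|\lesssim\eps\eps_1\|g\|_H .
\end{equation}
By \eqref{K1} and \eqref{K3}, the contributions of $h_*-1$ are $O(\eps[g]_1)$ and $O(\eps\sqrt\eta\|g\|_H)$. For the constant function, exchange $x$ and $y$:
\begin{align*}
2\iint A\,g(y)J&=\iint A\,\bigl(g(y)-g(x)\bigr)J+\iint A\,g(x)(J-J^\dagger),\\
2\iint\frac{g(y)-g(x)}{\theta(x)}J&=\iint\bigl(g(y)-g(x)\bigr)\Bigl(\frac J{\theta(x)}-\frac{J^\dagger}{\theta(y)}\Bigr).
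\end{align*}
By \eqref{K2} and the symmetry of $|A|$, both right-hand sides are
\[
\lesssim\iint R^3D|g(y)-g(x)|\bar J+\iint R^4D^2\bigl(|g(x)|+|g(y)|\bigr)\bar J .
\]
By \eqref{K4} and \eqref{K1}, this is $O(\sqrt\eta\,\eps\|g\|_H+[1]_1[g]_1)$, which proves \eqref{cancel}.

\emph{Step 4: duality.} Take $h=h_*$ in \eqref{FP}. To estimate $\mathcal F_t(f)$, split
\[
s(y)\bigl(\nabla U_0(y)-\nabla U_0(x)\bigr)=A+A',\qquad A:=\frac{s(x)+s(y)}2\bigl(\nabla U_0(y)-\nabla U_0(x)\bigr).
\]
On $\cS$, \eqref{local} gives $|A|\lesssim RD$ and $|A'|\lesssim\eta R^2G(y)$. Apply \eqref{cancel} and \eqref{K1} to the components of $g=\nabla f/s$. With Lemma~\ref{lem:elliptic}, we get $|\mathcal F_t(f)|\lesssim\eps\eps_1\|\cL_0f\|$.

The left side of \eqref{FP} vanishes at $t=\eta$. So $\bar h:=\eta^{-1}\int_0^\eta T_t[1]h_*\,dt$ satisfies $|\ip{\bar h}{\cL_0f}|\lesssim\eps\eps_1\|\cL_0f\|$. By the density statement in Lemma~\ref{lem:elliptic},
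\begin{equation}\label{occupation}
|\ip{\bar h}u|\lesssim\eps\eps_1\|u\|\qquad\text{whenever }\ip1u=0 .
\end{equation}
Now let $\varphi:=f_{h_*-1}$, $g:=\varphi/s^2$ and $u:=g/\theta$. Then $\ip1u=\pi(\varphi)=0$ and $\ip{h_*}u=N(h_*-1)^2$. Moreover,
\begin{align*}
\ip{T_t[1]h_*-h_*}u={}&\iint h_*(x)\Bigl(\frac1{\theta(y)}-\frac1{\theta(x)}\Bigr)g(y)J\\
&+\iint\frac{h_*(x)}{\theta(x)}\bigl(g(y)-g(x)\bigr)J-\ip{\beta_th_*}u .
\end{align*}
The two integrals are covered by \eqref{cancel}, and the last term is $O(\eta\|Gg\|)$ by \eqref{loss}. Average over $t$ and use \eqref{occupation} and Lemma~\ref{lem:elliptic}:
\[
N(h_*-1)^2\lesssim\eps\eps_1\|g\|_H\lesssim\eps\eps_1N(h_*-1).
\]
Therefore
\begin{equation}\label{bias}
N(h_*-1)\lesssim\eps\eps_1,
\end{equation}
and \eqref{WN} finishes the proof. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:one}}

By Lemma~\ref{lem:coercive}(ii), Proposition~\ref{prop:trunc} applies with $V=0$ and $\Gamma=64d(L/(m-\alpha))^3$. So $\tilde\pi:=h_*\pi$ satisfies $\W(\tilde\pi,\pi)\lesssim\eta$.

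Let $Q$ be the transition kernel of \eqref{alg}, and let $x_*$ be the zero of $b$. We have $m|x-x_*|\le|b(x)|\le s(x)G(x)$. It follows that $\pi(|x-x_*|^2)\lesssim1$ and $\E|Y_\eta-x_*|^4\lesssim s(x)^4G(x)^4$. Couple $Q$ and the truncated chain through the same proposal. By the Cauchy--Schwarz inequality and \eqref{loss},
\[
\W(\tilde\pi Q,\tilde\pi)^2\lesssim\tilde\pi\bigl(\beta_\eta^{1/2}(s^2G^2+1)\bigr)\lesssim\eta^4\ip{h_*}{G^6(1+s^{-2})}\lesssim\eta^4 .
\]
Synchronous coupling shows that $Q$ contracts $\W$ by the factor
\[
\vartheta:=\bigl(1-2\eta(m-\alpha)+\eta^2L^2\bigr)^{1/2}\le e^{-(m-\alpha-L^2\eta/2)\eta},
\]
and $\eta/(1-\vartheta)\lesssim1$. Hence $\W(\nu_k,\tilde\pi)\le\vartheta^k\W(\nu_0,\tilde\pi)+O(\eta)$. Replacing $\tilde\pi$ by $\pi$ on both sides costs $O(\eta)$. \hfill$\Box$

\subsection*{Proof of Theorem~\ref{thm:main}}

Let $S^\circ$ be the action of \eqref{alg} on $\pi$-densities, and put $E:=S^\circ-S$. Then $\pi(Eh)=0$ and, with $t=\eta$,
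\[
\ip{Eh}g=\iint h(x)g(y)\frac{a(y)}{a(x)}(1-\zeta_\eta)J^\circ-\pi(\beta_\eta h)\ip1g .
\]
We have $a(y)/a(x)\le\kappa R^2$. Also $1-\zeta_\eta\lesssim(\sqrt\eta R)^6$, because $\zeta_\eta<1$ forces $r+\eta G(x)\ge1/(256d\kappa)$. Under \eqref{upper}, the bound \eqref{envelope} holds everywhere. So the integral is
\[
\lesssim\eta^3\int|h|\sqrt{\pi_0}\;\sup_\tau p_\tau*\bigl(|g|\sqrt{\pi_0}\bigr)\,dx\lesssim\eta^3\|h\|\,\|g\|
\]
by the maximal theorem. With \eqref{loss}, this shows that $\|E\|_{\rm op}\lesssim\eta^3$.

Put $v_k:=d\nu_k/d\pi-h_*$, so that $v_{k+1}=Sv_k+E(h_*+v_k)$. By \eqref{mix}, there is $P\lesssim1$ with
\[
\|v_k\|_*\le Pe^{-\rho k\eta/4}\|v_0\|+P\sum_{j<k}e^{-\rho(k-j)\eta/4}\bigl(\eta^3+\eta^{5/2}\|v_j\|_*\bigr).
\]
Since $\sum_{i\ge1}e^{-\rho i\eta/8}\le8/(\rho\eta)$, induction gives, for small $\eps$,
\[
\|v_k\|_*\le2Pe^{-\rho k\eta/8}\|v_0\|+\eta .
\]
Here $\rho/8=\gamma\lambda/16$. Also $\|v_0\|\lesssim\|h_0\|$, because $1=\pi(h_0)\lesssim\|h_0\|$. The Wasserstein bound follows from \eqref{WN} and \eqref{bias}. The total variation bound follows from $\pi(|h_*-1|)\lesssim\eps$. \hfill$\Box$

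\subsection*{Proof of Lemma~\ref{lem:moduli}}

(i) We have $\delta_t\le(\log\kappa)^2$, and $g=1$ is admissible in $\Omega$ by density. At each Lebesgue point of $V$, $\delta_t\to0$ as $t\to0$. Dominated convergence gives $\omega\to0$.

(ii) It suffices to treat $V_1$ and $V_2$ separately. The first contributes at most $K^2(2dt)^\varsigma$ to $\delta_t$. For the second, fix $\xi$ and put $c:=\sqrt{2t}|\xi|$ and $F:=g^2\pi_0$.

Suppose $c\le\frac12$, and parametrize a line in the direction $\xi$ by arclength $u$. If $u\le v\le u+cs(u)$, then $\frac23s(v)\le s(u)\le2s(v)$. So for each $v$, the integral of $1/s(u)$ over such $u$ is at most $3c$. Integrating in $v$ against the variation measure of $V_2$,
\[
\int F(u)\,|V_2(u+cs(u))-V_2(u)|\,du\le3cB\sup(sF)\le3cB\int|\nabla(sF)|\,du .
\]
Now integrate over all parallel lines. Lemma~\ref{lem:hardy}(i) gives $\int|\nabla(sF)|dx\le Cd\|g\|_H^2$. As $|V_2(y)-V_2(x)|\le B$, we obtain
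\[
\int F(x)\,\bigl|V_2(x+\sqrt{2t}s(x)\xi)-V_2(x)\bigr|^2dx\le Cd\,cB^2\|g\|_H^2 .
\]
This bound is trivial for $c>\frac12$. Take the expectation in $\xi$. \hfill$\Box$

\subsection*{Proof of Proposition~\ref{prop:lower}}

One step maps $x$ to $Y=(1-\tau)x+\sqrt{2\tau}\xi$, where $\tau=36\eta$ for $x>0$ and $\tau=\eta$ otherwise. The ergodicity criterion of Appendix A applies, and $\nu_k$ converges to an invariant law $\mu$, which has a density. By lower semicontinuity, it suffices to bound $\W(\mu,\pi)$. Let $x\sim\mu$. By stationarity,
\[
p:=\mathbb P(x<0<Y)=\mathbb P(Y<0<x).
\]
Put $I_-:=\E[Y^2;x<0<Y]$ and $I_+:=\E[Y^2;Y<0<x]$.

The Gaussian tail is log-concave and $\tau\le1$. So given $x$ and a change of sign, $|Y|$ is stochastically dominated by $\sqrt{2\tau}|\xi|$. This gives $I_-\le2\eta p$, and also
\[
\mu\bigl((0,\sqrt{2\eta}]\bigr)\ge p\,\mathbb P(|\xi|\le1)\ge2p/3 .
\]
From this interval, the event $\xi\le-1$ leads to $Y\le-5\sqrt{2\eta}$, and it has probability at least $3/20$. Hence $I_+\ge5\eta p$.

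Stationarity of the second moment on each half-line gives
\[
I_+-I_-\ge72\eta\,\E[1-x^2;x>0],\qquad I_--I_+\ge2\eta\,\E[1-x^2;x<0].
\]
Therefore $\E x^2-1\ge\frac{35}{72\eta}(I_+-I_-)\ge p$. Under $\pi$, $|x|$ has the law of $|\xi|$, so $\pi(x^2)=1$ and
\[
\W(\mu,\pi)\ge\sqrt{1+p}-1\ge p/3 .
\]
Finally, $\E|Y|=\E|x|$ gives
\[
\eta\,\E|x|\le\E[\tau|x|]=2\E[|Y|;xY<0]\le14\sqrt{2\eta}\,p\le20\sqrt\eta\,p .
\]
If $\W(\mu,\pi)\ge\frac14$, there is nothing to prove. Otherwise $\E|x|\ge\E|\xi|-\frac14\ge\frac12$, and so $p\ge\sqrt\eta/40$. \hfill$\Box$

\section{Supporting Lemmas}\label{sec:support}

The conventions of Appendix B remain in force.

\begin{lemma}\label{lem:hardy}
Let Assumption~\ref{as:anchor} hold.

{\rm(i)} $C_c^\infty$ is dense in $H$, $\|Gg\|\le Cd\|g\|_H$, and $\|G^n\|\lesssim1$. This part does not use $\pi(1/a)<\infty$.

{\rm(ii)} The operator $s^2\cL_1$ with domain $\cD$ is self-adjoint on $L^2(s^{-4}\pi_0)$, and $C_c^\infty$ is a core. Inequality \eqref{P} is equivalent to
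\begin{equation}\label{gap}
\lambda\|\nabla f/s\|^2\le\|\cL_1f\|^2\qquad(f\in C_c^\infty).
\end{equation}
If it holds, $\cL_1$ maps $\cD$ onto $\{u\in L^2(\pi_0):\ip u{s^{-2}}=0\}$.
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:hardy}}

(i) Let $\phi_j(x):=\psi(|x|/j)$. Since $s$ grows at most linearly, $s|\nabla\phi_j|+s^2|\Delta\phi_j|$ is uniformly bounded and tends to $0$ pointwise. Density follows by cutting off and mollifying. For $g\in C_c^\infty$, integration by parts gives
\[
\|(G-1)g\|^2=\pi_0\bigl(\operatorname{div}(s^2g^2\nabla U_0)\bigr)\le\|Gg\|\bigl((d+2)\|g\|+2\|s\nabla g\|\bigr).
\]
This implies $\|Gg\|\le Cd\|g\|_H$. The moment bounds follow by induction, with $g=G^n$ and $s|\nabla G|\le2G$.

(ii) The form $\|\nabla f/s\|^2$ on $\{f:f/s^2\in H\}$ is closed in $L^2(s^{-4}\pi_0)$, and its kernel consists of the constants. By interior elliptic regularity, its generator is $(s^2\cL_1,\cD)$. For $f\in\cD$,
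\[
\cL_1(\phi_jf)-\phi_j\cL_1f=2\nabla\phi_j\cdot\nabla f+f\cL_1\phi_j .
\]
The right side tends to $0$ pointwise. It is dominated by a multiple of $|\nabla f|/s+G|f|/s^2$, which is in $L^2(\pi_0)$ by (i). Mollifying $\phi_jf$ shows that $C_c^\infty$ is a core. By the spectral theorem, \eqref{P} and \eqref{gap} both say that the spectral gap is at least $\lambda$. The statement on the range follows. \hfill$\Box$

\medskip
From here on we work under the hypotheses of Proposition~\ref{prop:trunc}. By the core property, \eqref{Co}, \eqref{gap} and $\ip1{\cL_0f}=0$ extend to $\cD$.

\begin{lemma}\label{lem:elliptic}
We have $\|G^ns^{-2}\|\lesssim1$ for each fixed $n\ge0$. For $f\in\cD$ with $\pi(f)=0$,
\begin{gather*}
\|f/s^2\|_H\lesssim\|\nabla f/s\|,\\
\|\cL_0f\|+\|\nabla f/s\|_H+\|G^2f/s^2\|\lesssim\|\cL_1f\|\lesssim\|\cL_0f\| .
\end{gather*}
Moreover, $\cL_0C_c^\infty$ is dense in $\{u\in L^2(\pi_0):\ip1u=0\}$.
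\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:elliptic}}

By \eqref{gap} and \eqref{Co}, the norms $\|\cL_0f\|$ and $\|\cL_1f\|$ are comparable.

Let $u$ be the orthogonal projection of $1$ onto $\{s^{-2}\}^\perp$, and write $u=\cL_1f$. Then
\[
\gamma\|u\|^2\le\ip{u-1}{\cL_0f}\lesssim\|u-1\|\,\|u\|.
\]
Hence $1\le\|u\|+\|u-1\|\lesssim\|u-1\|=\pi(\theta)/\|s^{-2}\|$, that is, $\|s^{-2}\|\lesssim1$. Induction with $g=G^ns^{-2}$ in Lemma~\ref{lem:hardy}(i) gives the first claim.

Let $\pi(f)=0$, and let $c$ be optimal in \eqref{P}. Then $|c|=|\pi(f-c)|\le\|(f-c)/s^2\|$, and the bound on $\|f/s^2\|_H$ follows. For $f\in C_c^\infty$, Bochner's identity and Lemma~\ref{lem:hardy}(i) give
\begin{align*}
\|\nabla^2f\|^2&=\|\cL_0f\|^2-\pi_0\bigl(\nabla f\cdot\nabla^2U_0\nabla f\bigr)\le\|\cL_0f\|^2+\|\nabla f/s\|\,\|G\nabla f/s\|\\
&\lesssim\|\cL_1f\|^2+\|\cL_1f\|\,\|\nabla^2f\| .
\end{align*}
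So $\|\nabla f/s\|_H\lesssim\|\cL_1f\|$, and this extends to $\cD$. Two more applications of Lemma~\ref{lem:hardy}(i) give $\|G^2f/s^2\|\lesssim\|f/s^2\|_H+\|\nabla f/s\|_H$.

Finally, suppose $u\perp\cL_0C_c^\infty$. Then $\Delta(u\pi_0)=-\operatorname{div}(u\pi_0\nabla U_0)$, so $u\in H^1_{\rm loc}$. Testing with $\phi_j^2u$ gives $\|\phi_j\nabla u\|\le2\|u\nabla\phi_j\|\to0$. Thus $u$ is constant. \hfill$\Box$

\begin{lemma}\label{lem:kernel}
For fixed $n$, for $i,j\in\{0,1\}$, and uniformly in $0<t\le\eta$,
\begin{gather}
\iint R^nD^{i+j}|f(x)g(y)|\,\bar J\lesssim[f]_i[g]_j,\label{K1}\\
|J-J^\dagger|\lesssim R^3D\bar J+(R^3D\bar J)^\dagger,\label{K2}\\
\iint|f(x)|\,|g(y)-g(x)|\,\bar J\lesssim\sqrt\eta\,\|f\|\,\|g\|_H,\label{K3}\\
\iint R^nD\,|g(y)-g(x)|\,\bar J\lesssim\sqrt\eta\,\eps\,\|g\|_H,\label{K4}\\
\beta_t\lesssim(tG)^n,\qquad|\pi(\beta_th)|\lesssim\eta^n\|h\| .\label{loss}
\end{gather}
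\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:kernel}}

If $r\le\frac12$ and $x'$ lies on the segment $[x,y]$, then $\ell\le1$ and $s|\nabla G|\le2G$ give
\begin{equation}\label{local}
\frac{s(x')}{s(x)}\in\Bigl[\frac12,\frac32\Bigr],\qquad\frac{G(x')}{G(x)}\in[e^{-2},e^2],\qquad|\nabla U_0(x')-\nabla U_0(x)|\le\frac{30G(x)|x'-x|}{s(x)^2}.
\end{equation}
With $\tau=\tau(x):=ta(x)$, we have
\begin{equation}\label{q}
q_t(x,y)=p_\tau(z)\exp\Bigl(-\frac12\nabla U_0(x)\cdot z-\frac\tau4|\nabla U_0(x)|^2\Bigr).
\end{equation}

\emph{An envelope.} On $\cS$, \eqref{local} implies
\[
-\frac12\nabla U_0(x)\cdot z\le\frac{U_0(x)-U_0(y)}2+\frac{r^2}{16d\kappa t}.
\]
If \eqref{upper} holds and $4d\kappa\eta\le1$, this is true for all $(x,y)$. Furthermore,
\[
R^n\lesssim\exp\Bigl(\frac{r^2}{16d\kappa t}+\frac\tau4|\nabla U_0(x)|^2\Bigr),\qquad
p_\tau(z)\,e^{r^2/(8d\kappa t)}\le2p_{\tau'}(z),
\]
where $\tau':=\tau/(1-\frac1{2d})$. Therefore
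\begin{equation}\label{envelope}
R^nJ^\circ\lesssim\sqrt{\pi_0(x)\pi_0(y)}\;p_{\tau'}(z)\quad\text{on $\cS$, and everywhere under \eqref{upper}.}
\end{equation}
Define $k(x',z):=\int_0^{9\kappa}p_{vts(x')^2}(z)\,dv$, which has mass $9\kappa$ in $z$. On $\cS$, for $x'\in[x,y]$, the ratio $u:=\tau'/(ts(x')^2)$ lies in $[\frac49,8\kappa]$. For $v\in[u,u+\frac1d]$ we have $p_{\tau'}\le(v/u)^{d/2}p_{vts(x')^2}\le4p_{vts(x')^2}$. Thus
\begin{equation}\label{mixture}
p_{\tau'}(z)\le4d\,k(x',z)\qquad\text{for all }x'\in[x,y].
\end{equation}

\emph{Proof of \eqref{K1}.} By \eqref{envelope} and \eqref{mixture},
\[
R^n\bar J\lesssim\sqrt{\pi_0(x)k(x,z)}\,\sqrt{\pi_0(y)k(y,z)}.
\]
Apply the Cauchy--Schwarz inequality, placing $D^i|f(x)|$ in the first factor and $D^j|g(y)|$ in the second. Then use $G(x)\le e^2G(y)$ and
\[
\int|V(x\pm z)-V(x)|^2k(x,z)\,dz=\int_0^{9\kappa}\delta_{vt}(x)\,dv .
\]

\emph{Proof of \eqref{K2}.} Write
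\[
J-J^\dagger=\zeta_t\zeta_t^\dagger(J^\circ-J^{\circ\dagger})+(1-\zeta_t^\dagger)J-(1-\zeta_t)J^\dagger .
\]
On $\cS$ we have $1-\zeta_t^\dagger\lesssim r+tG(x)\le RD$, which handles the last two terms. For the first, \eqref{q} gives
\begin{align*}
\log\frac{J^\circ}{J^{\circ\dagger}}={}&\Bigl[U_0(y)-U_0(x)-\tfrac12\bigl(\nabla U_0(x)+\nabla U_0(y)\bigr)\cdot z\Bigr]\\
&+\frac14\Bigl[\tau(y)|\nabla U_0(y)|^2-\tau(x)|\nabla U_0(x)|^2\Bigr]+\log\frac{p_{\tau(x)}(z)}{p_{\tau(y)}(z)} .
\end{align*}
By \eqref{local}, these terms are $O(G(x)r^2)$, $O(tG(x)^2)$ and $O\bigl(R^2(|V(y)-V(x)|+r)\bigr)$. Each is $O(R^3D)$, and by symmetry their sum is also $O((R^3D)^\dagger)$ where $\zeta_t\zeta_t^\dagger>0$. Conclude with $|u-v|\le(u+v)|\log(u/v)|$.

\emph{Proof of \eqref{loss}.} Under $q_t(x,\cdot)$,
\begin{equation}\label{jump}
r\le\kappa tG(x)+\sqrt{2\kappa t}\,|\xi| .
\end{equation}
The bound on $\beta_t$ is trivial if $256d\kappa tG>1$. Otherwise $\beta_t\le\mathbb P(r>\frac14)\lesssim\E r^{2n}\lesssim(tG)^n$. The second bound follows from $\|G^ns^{-2}\|\lesssim1$.

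\emph{Proof of \eqref{K3} and \eqref{K4}.} By density we may take $g\in C_c^\infty$. First consider the part of $\cS$ where $rG(x)\le1$. There $U_0$ varies by at most $2e^2$ on $[x,y]$. So with $x_v:=x+vz$ and $v\in[0,1]$,
\[
R^{n+1}\bar J\lesssim\sqrt{\pi_0(x)k(x,z)}\sqrt{\pi_0(x_v)k(x_v,z)},\qquad
|g(y)-g(x)|\le2\sqrt\eta R\int_0^1(s|\nabla g|)(x_v)\,dv .
\]
The map $(x,y)\mapsto(x_v,z)$ preserves Lebesgue measure. The Cauchy--Schwarz inequality gives both bounds on this part.

On the rest of $\cS$, we have $1\le\sqrt\eta RG(x)\lesssim\sqrt\eta RG(y)$. Bound the increment of $g$ by $|g(x)|+|g(y)|$. By \eqref{K1}, the contribution to \eqref{K4} is $O(\sqrt\eta\,\eps\|Gg\|)$, and that of $|g(y)|$ to \eqref{K3} is $O(\sqrt\eta\|f\|\,\|Gg\|)$. The term $|g(x)|$ in \eqref{K3} obeys the same bound, because \eqref{jump} gives
\[
\mathbb P\bigl(rG(x)>1\bigr)\le\min\{1,G(x)\E r\}\lesssim\sqrt t\,G(x).
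\]
Finally, $\|Gg\|\lesssim\|g\|_H$. \hfill$\Box$

\begin{lemma}\label{lem:step}
{\rm(i)} For $0<t\le t'\le\eta$, with operator norms taken on $L^2(\pi_0)$,
\[
\|S_t\|_{\rm op}\lesssim1,\qquad\|S_{t'}-S_t\|_{\rm op}\lesssim\log(t'/t),\qquad\|S_t1-1\|\lesssim\eps .
\]
{\rm(ii)} For $h\in L^2(\pi_0)$ and $f\in\cD$ with $\pi(f)=0$,
\begin{equation}\label{FP}
\pi(fS_th)-\pi(fh)=\int_0^t\bigl[\ip{T_u[1]h}{\cL_0f}+\mathcal F_u(f)+\mathcal R_u(f)\bigr]du .
\end{equation}
Here $\mathcal F_t(f):=\iint h(x)\bigl(\nabla U_0(y)-\nabla U_0(x)\bigr)\cdot\nabla f(y)\,J$, the remainder $\mathcal R_t$ is linear, and
\[
|\mathcal F_t(f)|\lesssim\sqrt\eta\,\|h\|\,\|\cL_1f\|,\qquad|\mathcal R_t(f)|\lesssim\eta\,\|h\|\,\|\cL_1f\| .
\]
\end{lemma}

\subsection*{Proof of Lemma~\ref{lem:step}}

(i) By \eqref{q}, $|t\partial_t(\zeta_tq_t)|\lesssim R^21_{\cS}q_t$. Also $\pi(\beta_th)=\pi(h)-\pi(T_t[a(y)/a(x)]h)$, and $|\pi(\cdot)|\lesssim\|\cdot\|$. The first two bounds follow from \eqref{K1}. For the third, write
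\[
\ip{S_t1-1}g=\iint\Bigl(\frac{a(y)}{a(x)}-1\Bigr)g(y)J+\iint g(y)(J-J^\dagger)-\ip{\beta_t}g+\pi(\beta_t)\ip1g .
\]
On $\cS$, $|a(y)/a(x)-1|\lesssim RD$. So \eqref{K1}, \eqref{K2} and \eqref{loss} bound the right side by $O(\eps\|g\|)$.

(ii) Let first $f$ be a constant plus a function in $C_c^\infty$, with $\pi(f)=0$. Then
\[
\pi(fS_th)=\int\E[\zeta_t(x,Y_t)f(Y_t)]\,h(x)\,\pi(dx).
\]
For fixed $x$, apply It\^o's formula to $\zeta_t(x,Y_t)f(Y_t)$, and integrate against $h\pi=h\pi_0/a$. This gives \eqref{FP} with
\[
\mathcal R_t(f)=\iint h(x)\Bigl[2\nabla_y\zeta_t\cdot\nabla f(y)+\Bigl(\frac{\partial_t\zeta_t}{a(x)}+\Delta_y\zeta_t-\nabla U_0(x)\cdot\nabla_y\zeta_t\Bigr)f(y)\Bigr]J^\circ .
\]
The $y$-derivatives of $\zeta_t$ vanish unless $r\ge\frac14$, in which case $1\le16\eta R^2$. The time derivative vanishes unless $256d\kappa tG(x)\ge1$, so it is $O(\eta G(x)^2)$. By \eqref{local}, the bracket is therefore
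\[
\lesssim\eta R^21_{\cS}\,\bigl(|\nabla f|/s+G^2|f|/s^2\bigr)(y).
\]
Similarly, $|\nabla U_0(y)-\nabla U_0(x)|\lesssim\sqrt\eta RG(y)/s(y)$ on $\cS$. The bounds on $\mathcal F_t$ and $\mathcal R_t$ now follow from \eqref{K1} and Lemmas~\ref{lem:hardy} and \ref{lem:elliptic}. They also justify the use of Fubini's theorem, and they extend \eqref{FP} from the core to $\cD$. \hfill$\Box$

\end{document}
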